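# The Cost of Not Communicating in Crowded Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cooperative multi-player bandit problem, $m$ players share $K$ arms and earn nothing when they collide. Regret of order $\sqrt T$, up to logarithms, is known to be possible with neither communication nor collisions, but the known bounds carry a factor $K^{11/2}$ under bandit feedback and $K^4$ under full information. We study the dependence on $m$ and $K$, with particular attention to systems that have few spare arms. Let $\kappa=\min(m,K-m)$. Under full information, we show that the minimax regret is $\tilde\Theta(\kappa\sqrt T)$ for all $m$ and $K$. Under bandit feedback, we prove an upper bound of $\tilde O(\kappa\sqrt{KT})$ and a lower bound of $\Omega(\sqrt{\kappa KT})$. With a bounded number of spare arms, the minimax bandit regret is therefore $\tilde\Theta(\sqrt{mT})$, whereas a central controller achieves $\tilde O(\sqrt T)$. The absence of communication thus has a polynomial cost in the number of players.

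## 1 Introduction

Multi-player bandits model devices that must learn to share a set of resources, such as radios choosing among channels. Two devices that choose the same resource interfere with each other. Many algorithms turn this interference into a communication channel and use it to imitate a central controller. They leave open what can be achieved by learners that exchange no information.

Bubeck and Budzinski (2020) and Bubeck, Budzinski and Sellke (2021) showed that such learners can achieve regret $\sqrt{T\log T}$, up to factors depending on $m$ and $K$. Their players share only a random seed, and with high probability they never collide. The general bounds are $O(mK^{11/2}\sqrt{T\log T})$ under bandit feedback and $O(mK^4\sqrt{T\log T})$ under full information. The survey of Boursier and Perchet (2024, Section 4.3) points to the large dependence on $K$ as a remaining drawback.

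Coordination is most constrained when the system is crowded, meaning that the players fill a large fraction of the arms. We ask how the regret grows with the size of such a system, and whether it can match the regret of a central controller.

### 1.1 Our Results

The table summarizes our bounds, omitting logarithmic factors. The previous upper bounds are those of Bubeck et al. (2021), who note that their factor $m$ can be replaced by $\kappa$.

| Setting | Previous upper bound | Theorem 1 (upper) | Theorem 2 (lower) |
|---|---|---|---|
| Full information, all $m,K$ | $\kappa K^4\sqrt T$ | $\kappa\sqrt T$ | $\kappa\sqrt T$ |
| Bandit, $K=m+O(1)$ | $m^{11/2}\sqrt T$ | $\sqrt{mT}$ | $\sqrt{mT}$ |
| Bandit, $K=2m$ | $m^{13/2}\sqrt T$ | $m^{3/2}\sqrt T$ | $m\sqrt T$ |
| Bandit, all $m,K$ | $\kappa K^{11/2}\sqrt T$ | $\kappa\sqrt{KT}$ | $\sqrt{\kappa KT}$ |

Up to logarithms, this settles the full-information problem for all $m$ and $K$, and the bandit problem with polylogarithmically many spare arms. It also shows that the centralized bandit rate is unattainable in general: the loss is a factor $\tilde\Omega(\sqrt{K/(K-m)})$. For larger $\kappa$, our bandit bounds remain a factor $\sqrt\kappa$ apart.

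The upper bound rests on keeping uncertainty local. When some means lie too close to a decision boundary, only a proportional number of players wait for more data, and the others carry on. The lower bound rests on the observation that a player cannot safely take a spare arm until it has ruled out that somebody else wants it.

### 1.2 Related Work

The closest work is Bubeck et al. (2021). We take four ideas from it: random decision boundaries, safety margins that grow with depth, keeping a player in place while its arm remains selected, and exploring undecided arms in a shared random order. In their construction, a single ambiguous comparison halts the refinement for all players.

Liu and Sellke (2022) characterized the gap-dependent regret without communication up to $\mathrm{poly}(K,\log T)$ factors, and we work in their model. Their lower bound is proved by reduction to two players and three arms, and does not grow with $m$ or $K$.

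When collisions affect the feedback, they can carry information (Boursier and Perchet, 2019; Lugosi and Mehrabian, 2022; Huang et al., 2022). Gan (2026) uses deliberate collisions to obtain regret $\tilde O(m^{3/2}\sqrt{KT})$, even for adversarial rewards. Such protocols are unavailable in our model.

Making independent learners agree is also the goal of replicable learning (Impagliazzo et al., 2022). Bun et al. (2023) combine a random threshold with a random order, and show that few thresholds can have many candidates nearby. Hira et al. (2024) apply this argument to multi-round elimination. Step 4 in the proof of Lemma 3 is a version of it. Assignments that change little when the set of tasks changes were studied by Berger et al. (2022). We need a related guarantee that holds simultaneously over all resolutions of the uncertain tasks.

### 1.3 Organization

Section 2 defines the model. Section 3 gives the algorithm and its guarantees, and Section 4 gives the lower bounds. Section 5 lists open questions. A table of symbols and all proofs appear in the appendices.

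## 2 Background

### 2.1 Multi-Player Bandits without Communication

There are $m$ numbered players, $K>m$ arms with unknown means $p\in[0,1]^K$, and a known horizon $T\ge2$. Write
$$n=K-m,\qquad \kappa=\min(m,n),\qquad L=\lceil4\ln(KT)\rceil .$$
Note that $\kappa K/2\le mn\le\kappa K$. Let $p_{(1)}\ge\dots\ge p_{(K)}$ be the sorted means, let $\theta=p_{(m)}$, and fix a set $S^*$ of $m$ best arms.

In each round, every player picks an arm. If $y(a)$ players pick arm $a$, the regret of the round is
$$\sum_{a\in S^*}p_a-\sum_a p_a\mathbf 1\{y(a)=1\}.$$
We write $R_T(p)$ for the expected regret summed over $T$ rounds.

Under *bandit feedback*, a player that picks $a$ observes a Bernoulli$(p_a)$ draw. Under *full information*, it observes one draw for every arm. All draws are independent, including across players, and are unaffected by collisions. The players share a random seed and receive no other information. In particular, their actions are independent given the seed.

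### 2.2 Standard Tools

We use the Hoeffding and Chernoff bounds, and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$. We also use the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1). It states that if a learner observes arm $a$ a total of $N_a$ times, the divergence between the laws of its history under $p$ and $p'$ is $\sum_a\mathbb E_p[N_a]\,\mathrm{kl}(p_a,p'_a)$. For $0<\Delta\le1/4$,
$$\mathrm{kl}(\tfrac12,\tfrac12-\Delta)\le3\Delta^2,\qquad \mathrm{kl}(\tfrac12\pm\Delta,\tfrac12\mp\Delta)\le16\Delta^2 .$$

## 3 Collision-Free Learning

### 3.1 Algorithm

We first define a sequence of increasingly good assignments in terms of the true means. Each player then follows its own part of this sequence as far as its data allow.

**Cuts and bits.** Let $J=\lceil\log_8T\rceil$ and $\Delta_j=8^{-j}$. For each *scale* $j=1,\dots,J$, draw an independent shared shift $u_j$ uniformly from $[0,\Delta_j)$, and let $\Gamma_j=u_j+\Delta_j\mathbb Z$. Let $\theta_j$ be the largest point of $\Gamma_j$ not exceeding $\theta$. The *cuts* of scale $j$ are
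$$c_j^-=\theta_j-\Delta_j,\qquad c_j^+=\theta_j+2\Delta_j ,$$
and we set $c_0^-=-1$ and $c_0^+=2$. For $j\ge1$, the distance from either cut to $\theta$ is uniform on $[\Delta_j,2\Delta_j]$, so the windows $[c_j^-,c_j^+]$ are nested. Define
$$A_j=\{a:p_a>c_j^+\},\quad V_j=\{a:c_j^-<p_a\le c_j^+\},\quad k_j=m-|A_j|\ge1,\quad \kappa_j=\min(k_j,n).$$
Thus $A_j$ is the set of accepted arms, and the undecided arms $V_j$ compete for $k_j$ places.

Arm $a$ has two *bits* at scale $j$, namely $b_j^\pm(a)=\mathbf 1\{p_a>c_j^\pm\}$. The *margin* of such a bit is $|p_a-c_j^\pm|$.

**Headers.** For $s=0,\dots,\lfloor\log_2m\rfloor$, let $z_{j,s}$ be $p_{(m+1-2^s)}$ clipped to $[c_{j-1}^-,c_{j-1}^+]$. The *header* of scale $j$ lists the cells of $\Gamma_j$ that contain these numbers. Its *margin* is
$$\gamma_j=\min_s\operatorname{dist}(z_{j,s},\Gamma_j)\le\Delta_j/2,$$
which is positive almost surely.

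Since $z_{j,0}=\theta$, the header determines both cuts. Since $k_j\ge2^s$ exactly when $z_{j,s}\le c_j^+$, it also determines $\hat k_j$, the largest power of two not exceeding $k_j$. The value $\hat k_0$ is known because $k_0=m$.

**Assignments.** In every round, the players draw the following shared objects, independently and uniformly:

- an order $\prec$ on the arms, whose first $m$ arms form the set $S_0$;
- a bijection $x_0$ from the players to $S_0$;
- for each scale and each arm, a preference list over all arms.

The next construction applies to any table of bits, whether or not it comes from a vector of means. Rank the arms by decreasing *score* $b_j^-(a)+b_j^+(a)$, breaking ties by $\prec$, and let $S_j$ be the first $m$.

The *sources* of scale $j$ are the arms of $S_{j-1}\setminus S_j$, and the *sinks* are those of $S_j\setminus S_{j-1}$. In order of index, each source is matched to the remaining sink that comes first on its scale-$j$ list. Let $\pi_j$ exchange each source with its sink and fix all other arms, and put $x_j=\pi_j\circ x_{j-1}$. Then $x_j$ is a bijection from the players to $S_j$. We say that player $X$ *owns* $x_j(X)$ at scale $j$. Unless stated otherwise, these objects refer to the true bits.

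**Views.** Epoch $e\ge0$ consists of the rounds $2^e\le t<2^{e+1}$. In this epoch, set
$$\eta_j=4\sqrt{\frac{L}{r_j2^e}},\qquad \tau_{j,d}=2^{d-j+4}\eta_j\quad(j\le d),$$
where
$$r_j=\frac{\hat k_{j-1}}{m(\hat k_{j-1}+n)}\ \text{ under bandit feedback},\qquad r_j=1\ \text{ under full information}.$$
The precision $\eta_j$ is nondecreasing in $j$ and is determined by the header of scale $j-1$.

Let $q$ be a player's vector of empirical means at the start of the epoch, with $q_a=0$ for unobserved arms. The player builds its *view $d$* by processing $j=1,\dots,d$ in turn, with $q$ in place of $p$:

1. It computes the header of scale $j$. If the empirical margin is below $\tau_{j,d}$, view $d$ is undefined.
2. Otherwise, it *reveals* each scale-$j$ bit whose empirical margin is at least $\tau_{j,d}$. The other bits are *hidden*.

A *completion* of a view is any table of bits that agrees with the revealed ones.

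**Clear arms.** Relative to a view, every arm is *$0$-clear*. An arm $a$ is *$j$-clear* if:

- **(C1)** $\pi_j(a)$ is the same arm $a'$ in all completions;
- **(C2)** both $a$ and $a'$ are $(j-1)$-clear;
- **(C3)** when $a'\ne a$, the source among $a,a'$ has all its bits of scales $1,\dots,j$ revealed.

By induction, a $j$-clear arm has the same owner at scale $j$, or has none, in all completions. Hence (C2) makes the source in (C3) well defined. If $a$ is $j$-clear, so is $\pi_j(a)$. Being $j$-clear involves only scales up to $j$, and is preserved when more bits are revealed.

> **Algorithm 1** (player $X$)
>
> 1. Read the shifts $u_1,\dots,u_J$ from the shared seed.
> 2. At the start of each epoch, build views $1,\dots,J$.
> 3. In each round, read $\prec$, $x_0$ and the preference lists from the seed.
> 4. Let the *depth* $d$ be the largest index such that view $d$ is defined and, in that view, $X$ owns a $d$-clear arm at scale $d$. If there is none, let $d=0$.
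> 5. Play $x_d(X)$.

There is no separate exploration step. A player that starts on an arm it cannot classify stays there, and so collects the samples it lacks.

### 3.2 Theoretical Analysis

**Theorem 1.** *For all $K>m\ge1$, $T\ge2$ and $p\in[0,1]^K$, Algorithm 1 has no collisions with probability at least $1-1/(KT)$. Its regret satisfies*
$$R_T(p)=O\big(\kappa\sqrt T\,L^{7/2}\big)$$
*under full information, and*
$$R_T(p)=O\big(\kappa\sqrt{KT}\,L^{7/2}\big)$$
*under bandit feedback.*

The theorem follows from three lemmas, proved in Appendix B. The first compares the views of different players.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-1/(KT)$ on which the following hold in every epoch.*

*(a) The headers and revealed bits of every defined view are correct.*

*(b) Suppose view $d$ of player $X$ is defined and $1\le d'<d$. Then view $d'$ of every player is defined, and reveals every bit of scale at most $d'$ that view $d$ of $X$ reveals.*

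*(c) If $\gamma_j\ge2\tau_{j,d}$ for all $j\le d$, then view $d$ of every player is defined. For each $j\le d$, it reveals every scale-$j$ bit of margin at least $2\tau_{j,d}$.*

The other two lemmas treat collisions and regret separately.

**Lemma 2.** *On $\mathcal E$, no two players ever pick the same arm.*

**Lemma 3.** *Let $M_e$ be a deterministic upper bound on $\max_j\kappa_{j-1}\eta_j$ in epoch $e$. The regret of any round of this epoch, multiplied by $\mathbf 1_{\mathcal E}$, has expectation $O(L^3M_e+\kappa/T)$.*

### 3.3 Comparison to Earlier Collision-Free Strategies

Theorem 1 improves on Bubeck et al. (2021) by a factor $K^4$ under full information and $K^5$ under bandit feedback. It has more logarithmic factors, so their bound remains smaller when $K$ is fixed and $T$ is sufficiently large. Like theirs, our guarantee holds whatever feedback a collision produces, since no collision occurs on $\mathcal E$. We make no claim about running time.

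## 4 Lower Bounds

### 4.1 Theoretical Analysis

**Theorem 2.** *Every strategy, whether or not it avoids collisions, satisfies the following.*

*(i) Under full information, $\sup_pR_T(p)=\Omega(\kappa\sqrt T)$.*

*(ii) Under bandit feedback with $T\ge K$, $\sup_pR_T(p)=\Omega\big(\sqrt{m(K-m)T}\big)$.*

The proof is in Appendix C. The absence of communication enters through the next lemma, which says that an arm can be occupied reliably only if one particular player is responsible for it.

**Lemma 4.** *Suppose that players choose independently and each picks arm $a$ with probability less than $4/5$. Then $\Pr[y(a)\ne1]\ge1/6$.*

The main case is part (ii) with $K<2m$. We lower the means of a random set of arms. For the regret to be small, particular players must respond by filling the spare arms. Each player, however, has too few samples to notice a typical set. If two independent sets are lowered together, each set triggers its own responders, and these collide.

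### 4.2 Comparison to Centralized Learning

A central controller can play the $m$ arms with the largest upper confidence bounds. Pair each played arm outside $S^*$ with an omitted arm of $S^*$. When the confidence bounds hold, the loss of a pair is at most twice the confidence radius of the played arm. Summing over the pulls of the $n$ arms outside $S^*$ gives regret $O(n\sqrt{LT})$.

For $K\le2m$, Theorem 2 exceeds this by a factor $\Omega(\sqrt{K/(nL)})$. With one spare arm, Theorems 1 and 2 give minimax regret $\tilde\Theta(\sqrt{mT})$ without communication, against $\tilde O(\sqrt T)$ with it.

## 5 Conclusions and Future Work

We determined, up to logarithms, the minimax regret without communication under full information, and under bandit feedback with few spare arms. The bandit result shows that communication can reduce the minimax regret by a polynomial factor.

The main remaining question is the factor $\sqrt\kappa$ between our bandit bounds. We conjecture that the lower bound is tight. Reaching it appears to require that most players observe only a small part of the system. It would also be useful to reduce the logarithmic factors.

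## Appendix A. Symbols

| Symbol | Description |
|---|---|
| $n,\ \kappa$ | Number of spare arms, and $\min(m,n)$ |
| $S^*,\ \theta$ | A set of $m$ best arms, and the $m$-th largest mean |
| $\Delta_j,\ c_j^\pm$ | Grid width and cuts of scale $j$ |
| $A_j,\ V_j$ | Accepted and undecided arms |
| $k_j,\ \kappa_j$ | Number of open places, and $\min(k_j,n)$ |
| $\gamma_j$ | Margin of the header |
| $S_j,\ \pi_j,\ x_j$ | Selected arms, exchanges and assignment |
| $r_j,\ \eta_j,\ \tau_{j,d}$ | Sampling rate, precision and test threshold |
| $y(a)$ | Number of players on arm $a$ |

## Appendix B. Collision-Free Learning

### B.1 Proof of Lemma 1

**The event $\mathcal E$.** For a player with $N_a$ observations of arm $a$, let $\sigma_a=\min(1,\sqrt{L/N_a})$.

For $a\in V_{j-1}$, call a round *favorable* for $(X,a,j)$ if $x_0(X)=a$ and $a$ is among the first $k_{j-1}$ arms of $[K]\setminus A_{j-1}$ under $\prec$. The second condition implies
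$$a\in S_0\cap\dots\cap S_{j-1}.\tag{1}$$
Indeed, an arm ranked ahead of $a$ at one of these scales either lies in $A_{j-1}$ or precedes $a$, and there are at most $|A_{j-1}|+k_{j-1}-1<m$ such arms. Given the shifts, rounds are therefore favorable independently, each with probability
$$\frac{k_{j-1}}{m(k_{j-1}+n)}.$$
Under bandit feedback this is at least $r_j$.

Let $\mathcal E$ be the event that:

- $|q_a-p_a|\le\sigma_a$ for all players, arms and times;
- under bandit feedback, each complete epoch $e$ with $r_j2^e\ge8L$ has at least $r_j2^e/2$ favorable rounds for each $(X,a,j)$ with $a\in V_{j-1}$.

The Hoeffding and Chernoff bounds give $\Pr[\mathcal E^c]\le3K^2T^2\exp(-L)\le1/(KT)$.

Let $g_j(a)$ be the smaller margin of the two scale-$j$ bits of $a$. We prove by induction that, on $\mathcal E$, every player starts every epoch with
$$\sigma_a\le\max(\eta_j,\ g_j(a)/8)\quad\text{for all }j\text{ and }a,\tag{2}$$
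$$\sigma_a\le\max(\eta_j,\ \gamma_j/8)\quad\text{for all }j\text{ and }a\in V_{j-1}.\tag{3}$$

**Part 1: the invariants imply (a)–(c).** Suppose a player has computed the headers below scale $j$ correctly. Clip $p$ and $q$ to $[c_{j-1}^-,c_{j-1}^+]$.

For $a\in V_{j-1}$, the clipped values differ by at most $\max(\eta_j,\gamma_j/8)$, by (3). For $a\notin V_{j-1}$, apply (2) at scale $j-1$. Either $\sigma_a\le\eta_{j-1}\le\eta_j$, or $p_a$ and $q_a$ are clipped to the same endpoint. Order statistics commute with clipping and are $1$-Lipschitz in the supremum norm. Hence each $z_{j,s}$ is estimated within $\max(\eta_j,\gamma_j/8)$.

Thus the true margin $g$ and the empirical margin $\hat g$ of the header satisfy
$$|\hat g-g|\le\max(\eta_j,g/8).$$
Once the header is correct, (2) gives the same inequality for each bit of scale $j$. For a header or a bit, there are two cases.

- If $g<8\eta_j$, then $\hat g<9\eta_j<\tau_{j,d}$, so it fails its test in every view.
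- If $g\ge8\eta_j$, then it is computed correctly and $7g/8\le\hat g\le9g/8$.

In particular, anything that passes a test is correct, and anything with $g\ge2\tau_{j,d}$ passes. If one player passes at threshold $\tau_{j,d}$, every player has empirical margin at least $\frac79\tau_{j,d}$, which exceeds $\tau_{j,d'}$ for $j\le d'<d$. Induction on $j$ gives (a), (b) and (c).

**Part 2: the invariants are maintained.** In epoch $0$ they hold because $\eta_j\ge1$. Under full information they hold in later epochs because $N_a=2^e-1$.

Consider bandit feedback, and suppose they hold in epoch $e$. Fix a player $X$, a scale $j$ and an arm $a\in V_{j-1}$. Let $g$ be either $g_j(a)$ or $\gamma_j$. If $g\ge8\eta_j$, then $\sigma_a\le g/8$, and this remains true because $\sigma_a$ never increases.

Suppose instead that $g<8\eta_j$. We claim that $X$ plays $a$ in every round of the epoch that is favorable for $(X,a,j)$. If not, let $d$ be its depth and let $i\le d$ be the first scale with $x_i(X)\ne a$. By (1), $i\ge j$. By (C2), the arm $x_i(X)$ is $i$-clear in view $d$. So the header of scale $j$ passed its test, and by (C3) both scale-$j$ bits of the source $a$ are revealed. This contradicts the first case of Part 1.

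The next epoch has $\eta_j^2=8L/(r_j2^e)$. If $r_j2^e<8L$, this exceeds $1$. Otherwise, the claim gives $\sigma_a^2\le2L/(r_j2^e)$ at the start of that epoch. This proves (3), and (2) for $a\in V_{j-1}$.

Finally, if $a\notin V_{j-1}$, let $i<j$ be the first scale with $a\notin V_i$. Then $a\in V_{i-1}$, $g_j(a)\ge g_i(a)$ and $\eta_j\ge\eta_i$. So (2) at scale $i$ implies (2) at scale $j$. ∎

### B.2 Proof of Lemma 2

By Lemma 1(a), the true table is a completion of every defined view. Suppose that players $X$ and $Y$, of depths $d\ge d'$, both play $a=x_d(X)=x_{d'}(Y)$.

If $d'=d$, then $X=Y$ because $x_d$ is injective. If $d'=d-1$, then $a\in S_{d-1}\cap S_d$, so $\pi_d(a)=a$ and again $X=Y$.

Suppose $d'\le d-2$. By (C2), $a$ is $(d'+1)$-clear in view $d$ of $X$. By Lemma 1(b), it is also $(d'+1)$-clear in view $d'+1$ of $Y$. The same then holds for $\pi_{d'+1}(a)=x_{d'+1}(Y)$, contradicting the maximality of $d'$. ∎

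### B.3 Proof of Lemma 3

**Step 1: reduction to missed moves.** Both $S^*$ and $S_j$ contain $A_j$ and are contained in $A_j\cup V_j$. Hence $S_J$ is suboptimal by at most $4\kappa\Delta_J\le4\kappa/T$. Moreover, the sources and sinks of scale $d$ lie in $V_{d-1}$, and there are at most $\kappa_{d-1}$ of each.

Let $F_d$ count the players with $x_d(X)\ne x_{d-1}(X)$ whose depth is less than $d$. By Lemma 2 and telescoping, the regret of the round on $\mathcal E$ is at most
$$\frac{4\kappa}T+\sum_{d=1}^J4\Delta_{d-1}F_d,\qquad\text{where }F_d\le\kappa_{d-1}.\tag{4}$$

Fix $d$ and put $\rho_j=2\tau_{j,d}$. Call a scale $j\le d$ *bad* if $\gamma_j<\rho_j$. A scale that is not bad has $\rho_j\le\Delta_j/2$.

The *reference view* reveals, for each $j\le d$, exactly the true scale-$j$ bits of margin at least $\rho_j$. It depends only on $p$ and the shifts. Relative to this view, define:

- $U_j$, the number of arms that are not $j$-clear;
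- $W_j$, the set of arms whose membership in $S_j$ varies over completions, with $W_0=\emptyset$;
- $Z_j$, the set of arms $a$ for which $\pi_j(a)$ varies over completions;
- $G_j$, the set of arms in $S_{j-1}\setminus S^*$ whose bit $b_j^-$ is hidden.

If no scale is bad, Lemma 1(c) gives $F_d\le U_d$ on $\mathcal E$. In Steps 2 and 3, we condition on shifts for which no scale is bad.

**Step 2: few memberships vary.** Fix $j$. Let $D^\pm$ be the set of arms whose bit $b_j^\pm$ is hidden. Since $\rho_j\le\Delta_j/2$, we have $D^+\subseteq S^*\cap V_{j-1}$ and $D^-\cap S^*=\emptyset$. In every completion, all arms of $S^*$ have positive score, and fewer than $m$ arms have score $2$. So $S_j$ contains every arm of score $2$ and no arm of score $0$.

Among the arms with both bits revealed, let $A^\circ$ be those of score $2$ and $V^\circ$ those of score $1$. Put
$$k^\circ=|V^\circ\cap S^*|\ge1,\qquad n^\circ=|V^\circ\setminus S^*|,\qquad \alpha_j=\frac{|D^+|}{k^\circ},\qquad\beta_j=\frac{|D^-|}{n^\circ+1}.$$
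Then $m=|A^\circ|+|D^+|+k^\circ$. Also,
$$k':=k^\circ+|D^+|\le k_{j-1},\qquad n':=n^\circ+|D^-|\le n .$$

If $a\in D^+$ is outside $S_j$ in some completion, at least $k^\circ+1$ of the $k^\circ+n'$ arms of $V^\circ\cup D^-$ precede it. Over the random order, this has probability
$$\frac{n'}{k^\circ+n'+1}\le\frac{\min(k^\circ,n')}{k^\circ}\le\frac{\kappa_{j-1}}{k^\circ}.$$
If $a\in D^-$ is inside $S_j$ in some completion, fewer than $k'$ of the $k'+n^\circ$ arms of $V^\circ\cup D^+$ precede it. Here $n^\circ+1\le n$, so this has probability
$$\frac{k'}{k'+n^\circ+1}\le\frac{\min(k',n^\circ+1)}{n^\circ+1}\le\frac{\kappa_{j-1}}{n^\circ+1}.$$

Finally, $S_j\cap V^\circ$ is always an initial segment of $V^\circ$ under $\prec$, of length $m-|A^\circ|-|S_j\cap(D^+\cup D^-)|$. Hence $|W_j\cap V^\circ|\le|W_j\cap(D^+\cup D^-)|$, and
$$\mathbb E|W_j|\le2\kappa_{j-1}(\alpha_j+\beta_j).\tag{5}$$

**Step 3: uncertainty spreads slowly.** Fix $\prec$ as well, and let $w=|W_{j-1}|+|W_j|$. Let $P^-$ and $P^+$ be the sets of arms that are scale-$j$ sources in all completions and in some completion, respectively. Define $Q^-$ and $Q^+$ likewise for sinks. Both $P^+\setminus P^-$ and $Q^+\setminus Q^-$ have size at most $w$.

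Run the matching rule on two auxiliary pools. The *large pool* starts as $Q^+$, and only the arms of $P^-$ choose from it. The *small pool* starts as $Q^-$, and all arms of $P^+$ choose from it while it is nonempty.

Removing an arm's favorite from each of two nested sets leaves them nested. So, at every step, the remaining sinks of any completion lie between the two pools. The difference between the pool sizes starts at most $w$ and grows only when an arm of $P^+\setminus P^-$ chooses. It therefore never exceeds $2w$.

Say that $a\in P^-$ *succeeds* if its favorite in the large pool belongs to the small pool. It then has the same partner in every completion. Its list is independent of the earlier choices, so it fails with probability at most $2w$ divided by the current size of the large pool. These sizes are distinct integers in $[K]$. The expected number of failures is thus at most $2w(1+\ln K)$.

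The set $Z_j$ lies in $P^+\cup Q^+$ and excludes the successful sources and their partners. Since $|P^+|\le|P^-|+w$ and $|Q^+|\le|P^-|+2w$, its size is at most $3w$ plus twice the number of failures. Therefore
$$\mathbb E\big[\,|Z_j|\ \big|\ \prec\,\big]\le7L\,(|W_{j-1}|+|W_j|).\tag{6}$$

Next consider a source $a$ of scale $j$ that violates (C3) through a hidden bit of scale $i\le j$.

- If $b_i^+(a)$ is hidden, then $p_a>\theta+\Delta_i/2$, so $a$ is accepted at every later scale. Thus $j=i$. Setting the bit to $1$ would put $a$ in $S_j$, so $a\in W_j$.
- If $b_i^-(a)$ is hidden, then $p_a<\theta-\Delta_i/2$, so $a$ is selected at no later scale. Either $j=i$ and $a\in G_j$, or $j=i+1$. In the latter case, setting the bit to $0$ would remove $a$ from $S_{j-1}$, so $a\in W_{j-1}$.

Conditions (C1)–(C3) now give
$$U_j\le2U_{j-1}+|Z_j|+2\big(|W_{j-1}|+|W_j|+|G_j|\big).$$
Together with (5) and (6), this yields, for an absolute constant $C\ge1$,
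$$\mathbb E[U_d\mid u]\le C\sum_{j\le d}2^{d-j}\Big(L\kappa_{j-1}(\alpha_j+\beta_j)+\mathbb E\big[|G_j|\mid u\big]\Big).\tag{7}$$

**Step 4: averaging over the cuts.** Let $\xi_j=1$ if scale $j$ is bad, and $\xi_j=\min(1,\alpha_j)+\min(1,\beta_j)$ otherwise. For all values of the shifts,
$$\mathbb E[F_d\mathbf 1_{\mathcal E}\mid u]\le C\sum_{j\le d}2^{d-j}\Big(L\kappa_{j-1}\xi_j+\mathbb E\big[|G_j|\mid u\big]\Big).\tag{8}$$
Indeed, if some $\xi_j\ge1$, this follows from $F_d\le\kappa_{d-1}\le\kappa_{j-1}$. Otherwise it follows from (7).

Condition on $u_1,\dots,u_{j-1}$. This fixes $\kappa_{j-1}$, $\rho_j$ and the at most $L$ numbers $z_{j,s}$. Each cut of scale $j$ still has density at most $1/\Delta_j$. Hence scale $j$ is bad with probability at most $2L\rho_j/\Delta_j$. The set $S_{j-1}\setminus S^*$ is independent of $u_j$ and has at most $\kappa_{j-1}$ elements, so $\mathbb E|G_j|\le2\kappa_{j-1}\rho_j/\Delta_j$.

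Let $\phi(x)=\ln\max\big(1,|\{a\in S^*:p_a\le x\}|\big)$. When scale $j$ is not bad,
$$\min(1,\alpha_j)\le2\ln(1+\alpha_j)\le2\big(\phi(c_j^++\rho_j)-\phi(c_j^+-\rho_j)\big).$$
Because $\phi$ is nondecreasing with values in $[0,\ln K]$,
$$\int_{\mathbb R}\big(\phi(x+\rho_j)-\phi(x-\rho_j)\big)\,dx\le2\rho_j\ln K .$$
So $\min(1,\alpha_j)$ contributes at most $4\rho_j\ln K/\Delta_j$ to $\mathbb E\xi_j$. The same argument applies to $\beta_j$, using the nonincreasing function $\ln(1+|\{a\notin S^*:p_a\ge x\}|)$ at the lower cut. Hence $\mathbb E\xi_j=O(L\rho_j/\Delta_j)$.

Substituting $\rho_j=2^{d-j+5}\eta_j$ into (8) gives
$$\Delta_{d-1}\,\mathbb E[F_d\mathbf 1_{\mathcal E}]=O\Big(L^2M_e\sum_{j\le d}4^{d-j}\,\frac{\Delta_d}{\Delta_j}\Big)=O(L^2M_e).$$
Since $J\le L$, the lemma follows from (4). ∎

### B.4 Proof of Theorem 1

Lemmas 1 and 2 give the statement about collisions.

Under full information, take $M_e=4\kappa\sqrt{L/2^e}$. Under bandit feedback, write $k=k_{j-1}$. We have $r_j\ge k/(2m(k+n))$ and $\min(k,n)(k+n)\le2kn$, so
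$$\kappa_{j-1}^2\eta_j^2\le\frac{32Lm\,\min(k,n)^2(k+n)}{k\,2^e}\le\frac{64L\,mn\kappa}{2^e}\le\frac{64L\kappa^2K}{2^e}.$$
We may therefore take $M_e=8\kappa\sqrt{LK/2^e}$.

Now sum Lemma 3 over the rounds, using $2^e>t/2$ in round $t$. The event $\mathcal E^c$ contributes at most $mT/(KT)\le1$. ∎

## Appendix C. Lower Bounds

### C.1 Proof of Lemma 4

Let $\mu_X<4/5$ be the probability that player $X$ picks $a$, and let $\mu=\sum_X\mu_X$. Then
$$\Pr[y(a)=1]=\sum_X\mu_X\prod_{Y\ne X}(1-\mu_Y)\le\mu\exp(4/5-\mu)\le\exp(-1/5)<\tfrac56 .\qquad∎$$

### C.2 Proof of Theorem 2

We include any private randomness in the seed. If $p_{(m+1)}\le1/2\le p_{(m)}$, the regret of a round equals $\sum_a\ell_a$, where
$$\ell_a=(p_a-\tfrac12)_++\tfrac12y(a)-p_a\mathbf 1\{y(a)=1\}\ge0 .$$
For $\Delta\le1/4$, an arm of mean $\frac12+\Delta$ has $\ell_a\ge\Delta\mathbf 1\{y(a)\ne1\}$, and an arm of mean $\frac12-\Delta$ has $\ell_a\ge\Delta y(a)$.

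**Part 1: full information.** Let $\Delta=1/(16\sqrt T)$. Form $\kappa$ disjoint pairs of arms. In each pair, an independent fair coin decides which arm has mean $\frac12+\Delta$ and which has mean $\frac12-\Delta$. Of the remaining arms, $m-\kappa$ have mean $1$ and $n-\kappa$ have mean $0$.

Fix the seed, a round, an arm $a$ in one pair, and the coins of the other pairs. Consider the instance in which $a$ is the better arm of its pair.

If no player picks $a$ with probability at least $4/5$, Lemma 4 gives $\mathbb E\ell_a\ge\Delta/6$. Otherwise, let $X$ be such a player. Flipping the coin changes the law of its observations by at most $32T\Delta^2=1/8$ in divergence, and so by at most $1/4$ in total variation. After the flip, $X$ still picks $a$ with probability at least $1/2$, which gives $\mathbb E\ell_a\ge\Delta/2$.

On average, each pair therefore contributes at least $\Delta/12$ per round. The total is $\Omega(\kappa\sqrt T)$.

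**Part 2: bandit feedback with $K<2m$.** Let
$$\Delta=\frac1{20}\sqrt{\frac K{nT}}\le\frac1{20}.$$
For $I\subseteq[K]$, let $p^I$ have mean $\frac12-\Delta$ on $I$ and mean $\frac12$ elsewhere. Fix the seed and a round, and let $\mu_X^I(h)$ be the probability that $X$ picks arm $h$ in this round under $p^I$.

Let $I'$ be a uniformly random set of $n$ arms. For any fixed $I$ and $X$, the divergence between the laws of the history of $X$ under $p^I$ and $p^{I\cup I'}$ has expectation at most $3\Delta^2Tn/K=3/400$. By the Pinsker and Markov inequalities, for every $h$,
$$\Pr_{I'}\Big[\big|\mu_X^{I\cup I'}(h)-\mu_X^I(h)\big|\ge\tfrac3{10}\Big]\le\frac{3/400}{2(3/10)^2}=\frac1{24}.\tag{9}$$

Under $p^\emptyset$, each player has at most one arm that it picks with probability greater than $1/2$. So there is a set $H$ of $n$ arms with $\mu_X^\emptyset(h)\le1/2$ for all $X$ and all $h\in H$.

Fix $h\in H$, and say that $X$ *serves* $I$ if $\mu_X^I(h)\ge4/5$. Let $I$ and $I'$ be independent uniformly random sets of $n$ arms, and let $s$ be the probability that some player serves $I$.

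*Case $s<1/4$.* We have $\Pr[h\notin I]=m/K>1/2$. So with probability at least $1/4$, the arm $h$ is outside $I$ and nobody serves $I$. By Lemma 4, the event $\{h\notin I,\ y(h)\ne1\}$ has probability at least $1/24$ under $p^I$.

*Case $s\ge1/4$.* For each served set $I$, choose a player $X(I)$ that serves it. Applying (9) to the empty set shows that a fixed player serves $I'$ with probability at most $1/24$. Applying it to a served set $I$ shows that $\mu_{X(I)}^{I\cup I'}(h)<1/2$ with probability at most $1/24$. The same holds with $I$ and $I'$ exchanged.

Hence, with probability at least $s^2-3s/24\ge1/32$, both sets are served, the players $X(I)$ and $X(I')$ are distinct, and each of them picks $h$ with probability at least $1/2$ under $p^{I\cup I'}$. By independence of the players, a collision at $h$ has overall probability at least $1/128$ under $p^{I\cup I'}$.

Under $p^I$, the regret of the round is at least $\Delta$ times the number of arms $h\notin I$ with $y(h)\ne1$. Under $p^{I\cup I'}$, it is at least half the number of arms with a collision, because every mean exceeds $1/4$. Thus each $h\in H$ contributes at least $\min(\Delta/24,1/256)=\Delta/24$ to the sum of the two expected regrets. Summing over $H$ and over rounds, and averaging over the seed,
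$$2\sup_pR_T(p)\ge\mathbb E R_T(p^I)+\mathbb E R_T(p^{I\cup I'})\ge\frac{n\Delta T}{24}=\frac{\sqrt{nKT}}{480}.$$

**Part 3: bandit feedback with $K\ge2m$.** This case is the standard lower bound for a central controller, and we include it for completeness. Let $v=\lfloor K/m\rfloor-1\ge K/(3m)$ and $\Delta=\frac14\sqrt{v/T}$.

Form $m$ blocks, each with one arm of mean $\frac12$ and $v$ arms of mean $\frac12-\Delta$. Any remaining arms have mean $0$. Independently in each block, with probability $1/2$, raise one of the $v$ arms, chosen uniformly, to mean $\frac12+\Delta$.

Fix all blocks but one. Let $N_a$ count the pulls of arm $a$ by all players, and let $\mathbb E_0$ refer to the instance with no raised arm in the remaining block.

If the sum of $\mathbb E_0N_a$ over its $v$ arms is at least $T/100$, the block contributes at least $\Delta T/100$ on that instance. Otherwise, at least half of these arms have $\mathbb E_0N_a\le T/(50v)$. Raising such an arm changes the law of the joint history by at most $1/50$ in divergence, and so by at most $1/10$ in total variation. We then have $N_a<T/2$ with probability at least $1-\frac1{25}-\frac1{10}$, and on this event the block contributes at least $\Delta T/2$.

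Each block therefore contributes $\Omega(\Delta T)$ on average. The total is $\Omega(m\sqrt{vT})=\Omega(\sqrt{mKT})$. ∎
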